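# Optimal Side-Information Placement for Serverless Non-Linear Function Computation Broadcast with Long Records

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work considers non-linear function computation broadcast (NFCB) with designed side information and no central sender. A database consists of $n$ independent uniform records in $\mathbb F_q^N$. Each of $K$ users stores an arbitrary function of the database, and the total storage is $\tau$ times its size. Groups of users then request the values of functions on every record, and the users communicate interactively over a broadcast link. We assume that the requester groups are symmetric under relabelling of the users, and that $N$ is sufficiently large in terms of all other parameters. We prove that no placement then has a smaller worst-case zero-error rate than the coded distributed computing scheme of Li, Maddah-Ali, Yu, and Avestimehr, whose converse assumed uncoded storage. With one requester per function, integer storage $r$, and suitably divisible $n$, the optimal rate is exactly $\frac1r(1-\frac rK)$, and every nearly optimal placement is essentially uncoded. Up to a small loss, the converse also holds with small error probability for most polynomial demands of a degree independent of $N$. It is false for linear demands.

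**Index Terms:** Non-linear function computation broadcast, coded distributed computing, coded placement, response profiles, Han's inequality, monotone set families.

## I. Introduction

In computation broadcast, users combine a common transmission with their side information to obtain the functions they need [2]. Malak, Kumar, and Deylam Salehi [1] bound the rate for non-linear demands when the side information is given. They leave open how it should be chosen when each user may store any function of the data.

This question is especially relevant to MapReduce, where the users themselves transmit. The known storage–communication tradeoff [3] assumes that users store raw files. Coded storage lets groups of users decode files that no member holds, and for linear demands it can beat that tradeoff (Example 1). We show that it cannot do so for general demands on long records.

### A. Side-Information Placement and Known Instances

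*1) Coded distributed computing.* Li, Maddah-Ali, Yu, and Avestimehr [3] determined the optimal rate under uncoded storage, when the functions are assigned evenly to all groups of $s$ users. The scheme for $s=1$ is closely related to device-to-device caching [4], and the converse was extended to general uncoded data exchange in [5]. For arbitrary placement and $s=1$, caching converses give the rate within a constant factor [6].

*2) Coded caching.* With a central sender and file requests, the scheme of Maddah-Ali and Niesen [7] is optimal under uncoded placement when there are at least as many files as users [8], [9]. Linear demands under uncoded placement were treated in [10]. For arbitrary placement and many files, the scheme is optimal within a factor of two, and optimal when $\tau\le1$ or $\tau\ge\lceil (K-3)/2\rceil$ [11]. If only some users become active, coded placement can be strictly better [12], [13].

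*3) Computing on coded data.* Lagrange coding [14] and homomorphic secret sharing [15] evaluate non-linear functions on data that no single user can decode. A converse for arbitrary storage must therefore allow for joint computation without decoding.

### B. Contributions

The following results assume independent uniform records, a symmetric demand pattern, and $N$ large in terms of the other parameters.

- Theorem 1 and Corollary 1 show that the tradeoff of [3] is optimal for worst-case demands over all placements and all interactive protocols. This holds for every $K$, every symmetric pattern, and every $\tau\in[1,K]$. The storage may be divided unequally.
- Corollary 2 treats one requester per function and integer storage $r$. A nearly optimal placement must let exactly $r$ users individually almost determine a typical record.
- Proposition 3 gives the tradeoff with a central sender when the active users are unknown at placement time.

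The proof does not give a genie the users' storage. It gives only their *response profiles*, a notion adapted from [1]. For most demands, the profiles of a group reveal almost nothing about the requested values on a record if the group splits into two parts, neither of which can decode that record. The main combinatorial result, Theorem 2, shows that replication is the cheapest way to prevent such splittings, in the averaged sense that the converse requires.

Several ingredients are borrowed. The absence of a splitting is the $Q^2$ condition of multiparty computation [16]. Lemma 3 is in the spirit of lower bounds for two-query locally decodable codes [17]. Lemma 2 develops the use of Han's inequality in multilevel diversity coding [18]. The induction over user sets in Proposition 2 is that of [3].

### C. Organization

Section II describes the model, and Section III recalls the achievable scheme. Section IV states the main theorem and bounds storage and rate in terms of set families. Section V compares these bounds and completes the proofs. Section VI gives examples, and Section VII concludes.

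**Notation.** We write $[K]=\{1,\dots,K\}$ and $Z_A=(Z_i)_{i\in A}$. Entropy $H$ and mutual information $I$ are in base $q$. The operator norm is $\|\cdot\|$, and $\chi$ is a fixed nontrivial additive character of $\mathbb F_q$.

## II. System Model

There are $K\ge2$ users. The database is $\mathbf X^n=(\mathbf X_1,\dots,\mathbf X_n)$, with independent records uniform on $\mathbb F_q^N$. A record is one realization of the $N$ datasets in [1], or one input file in [3].

*Placement phase.* User $i$ stores $Z_i=\phi_i(\mathbf X^n)$, where $\phi_i$ is arbitrary and is chosen before the demanded functions are known. The placement has storage at most $\tau$ if $\sum_iH(Z_i)\le\tau nN$.

*Demand phase.* A *pattern* is a list of nonempty sets $D_1,\dots,D_B\subseteq[K]$. It is *symmetric* if the number of times a set appears depends only on its size. Functions $f_1,\dots,f_B:\mathbb F_q^N\to\mathbb F_q$ are announced to everyone. Each user in $D_b$ requests row $b$ of
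$$\mathbf Y=\big(f_b(\mathbf X_t)\big)_{b\in[B],\,t\in[n]}.$$
We write $\mathbf Y_{\mathcal J}$ for the rows indexed by $\mathcal J\subseteq[B]$.

*Communication phase.* A protocol is a finite rooted tree in which every internal node has at least two children and belongs to one user. At each of its nodes, user $i$ announces a child as a function of $Z_i$. The transcript $M$ is the leaf reached. If $\mathcal M$ is the set of leaves, the rate is
$$R=\frac{\log_q|\mathcal M|}{nB}.$$
The protocol may depend arbitrarily on the placement and on all demands.

*Reconstruction phase.* User $i$ estimates its requested rows from $(M,Z_i)$. The probability that some user errs is $P_{\mathrm e}$. Randomization does not help, since the best coins can be fixed.

Let $R_0^*(\tau)$ be the minimum, over placements with storage at most $\tau$, of the zero-error rate needed for the worst tuple of functions.

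## III. Achievability

For a symmetric pattern and $r\in[K]$, define
$$\rho(r)=\frac1B\sum_{b:\,D_b\not\subseteq[r]}\frac{|D_b\setminus[r]|}{|D_b\cup[r]|-1},\tag{1}$$
and extend $\rho$ to $[1,K]$ by linear interpolation. If every $D_b$ is a singleton, then $\rho(r)=\frac1r(1-\frac rK)$.

**Proposition 1** (the scheme of [3]). *Let the pattern be symmetric and $\tau\in[1,K]$ be rational. There is $n_0$ such that $R_0^*(\tau)\le\rho(\tau)$ for every $N$ and every multiple $n$ of $n_0$.*

*Proof of Proposition 1.* Let $\tau=r$ be an integer. Divide the records into equal batches indexed by the $r$-sets $A\subseteq[K]$, and store batch $A$ at the users in $A$.

Fix a set $S$ of $m>r$ users. For each $r$-set $A\subset S$, collect the values on batch $A$ of the functions with $D_b\cup A=S$. By symmetry these collections have equal length. Split each into $r$ equal pieces, one for each member of $A$.

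A user in $S$ is responsible for $\binom{m-1}{r-1}$ pieces, and any other user in $S$ lacks $\binom{m-2}{r-1}$ of them. It therefore suffices to broadcast $\binom{m-2}{r-1}$ Vandermonde combinations over an extension field, which is possible for suitably divisible $n$. The cost per value is $(m-r)/(m-1)$, which gives (1). For other rational $\tau$, divide the records between the two neighbouring integers. ∎

We will need a second expression for $\rho$. For $|S|=j-1$ and $k\notin S$, let $c_j$ count the indices $b$ with $k\in D_b$ and $D_b\cap S=\emptyset$. By symmetry it depends only on $j$, and $c_1\ge c_2\ge\cdots\ge0$. Put
$$\omega_j^{(r)}=\binom{K-r}{j}\Big/\binom Kj,\qquad 0\le r\le K.$$

**Lemma 1.** *For $r\in[K]$,*
$$\rho(r)=\sum_{j=1}^{K-1}\frac{K}{K-j}\,\frac{c_j}{B}\,\omega_j^{(r)}.\tag{2}$$
*The function $\rho$ is convex, nonincreasing, and $1$-Lipschitz on $[1,K]$.*

*Proof of Lemma 1.* Order the users uniformly at random. Then $c_j\omega_j^{(r)}$ is the expected number of $b$ for which the first member of $D_b\cup[r]$ is in position $j$ and lies outside $[r]$. If $m=|D_b\cup[r]|>r$, this event has probability $\frac{m-r}{m}\binom{K-j}{m-1}/\binom Km$. Now (2) follows from
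$$\sum_{j=1}^{K-1}\frac K{K-j}\binom{K-j}{m-1}=\frac K{m-1}\binom{K-1}{m-1}=\frac m{m-1}\binom Km.$$
Each $\omega_j^{(r)}$ is convex and nonincreasing in $r$, and (1) shows that $0\le\rho\le1$. ∎

## IV. Converse Bounds

Fix $\varepsilon\in(0,1/2)$ and set $d=2n\lceil2n/\varepsilon\rceil$. A *random demand* consists of $B$ independent uniformly random polynomials in $N$ variables of total degree at most $d$.

**Theorem 1.** *Fix $K,q,n,\varepsilon$ and a symmetric pattern. There is $N_0$ such that the following holds for all $N\ge N_0$, all $\tau\in[1,K]$, and every placement with storage at most $\tau$. With probability at least $1-\varepsilon$ over a random demand, every protocol with $P_{\mathrm e}\le\varepsilon^2$ satisfies*
$$R\ge\rho(\tau)-7K^2\varepsilon.$$

The proof is completed in Section V. Below, "large $N$" always refers to a threshold that does not depend on the placement.

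**Definition 1.** A *recovery family* $\mathcal R$ is a family of subsets of $[K]$ that is closed under taking supersets and does not contain $\emptyset$.

- A set is *splittable* if it is the union of two sets outside $\mathcal R$.
- A nonempty set $A$ is *robust* if $A\setminus\{i\}\in\mathcal R$ for every $i\in A$.

Let $\omega_j(\mathcal R)$ and $\gamma_j(\mathcal R)$ be the fractions of $j$-sets that are splittable and robust, respectively. The *price* of $\mathcal R$ is
$$w(\mathcal R)=\mathbf 1\{[K]\in\mathcal R\}+\sum_{j=2}^K\frac{K}{j(j-1)}\gamma_j(\mathcal R).\tag{3}$$

A placement determines recovery families as follows. A set $A$ *predicts* record $t$ at $x=(x_1,\dots,x_n)$ if
$$\mathbb P\big(\mathbf X_t=x_t\mid Z_A=Z_A(x)\big)>q^{-\varepsilon N}.\tag{4}$$
Let $\mathcal R_t(x)$ consist of the supersets of predicting sets. The empty set never predicts, so this is a recovery family. The variable
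$$\Pi=\big(\mathcal R_1(\mathbf X^n),\dots,\mathcal R_n(\mathbf X^n)\big)$$
takes at most $2^{n2^K}$ values. Let $\mathcal T(S)$ be the set of $t$ for which $S$ is splittable in $\mathcal R_t(\mathbf X^n)$. It is determined by $\Pi$. We write $\bar w$ and $\bar\omega_j$ for the averages of $w$ and $\omega_j$ over $\mathbf X^n$ and a uniform $t\in[n]$.

We first bound the storage.

**Lemma 2.** *For large $N$, every placement with storage at most $\tau$ satisfies $\bar w\le\tau+2K^2\varepsilon$.*

*Proof of Lemma 2.* Condition all entropies on $\Pi=\pi$. The database is uniform on this event, so for $T\subseteq[n]$,
$$H(\mathbf X_T)\ge N|T|-\log_q\frac1{\mathbb P(\pi)}.$$
If $A\in\mathcal R_t$, then (4) places $\mathbf X_t$ in a list of size at most $2^Kq^{\varepsilon N}$ determined by $Z_A$. Hence $H(\mathbf X_t\mid Z_A)\le\varepsilon N+K$. Put
$$\eta_\pi=\log_q\frac1{\mathbb P(\pi)}+Kn(\varepsilon N+K).$$

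Let $|A|=j\ge2$, let $T$ index the records for which $A$ is robust, and set $V=\mathbf X_T$. Han's inequality [19] states that
$$\sum_{i\in A}H(Z_{A\setminus i}\mid V)\ge(j-1)H(Z_A\mid V).$$
Therefore
$$\begin{aligned}
\sum_{i\in A}H(Z_{A\setminus i})-(j-1)H(Z_A)
&\ge\sum_{i\in A}I(V;Z_{A\setminus i})-(j-1)I(V;Z_A)\\
&\ge H(V)-\sum_{i\in A}H(V\mid Z_{A\setminus i})\ \ge\ N|T|-\eta_\pi.
\end{aligned}$$
Let $H_j$ be the average of $H(Z_A)$ over $j$-sets. We obtain
$$jH_{j-1}-(j-1)H_j\ge N\sum_t\gamma_j(\mathcal R_t)-\eta_\pi.$$
Similarly, $H_K\ge N|\{t:[K]\in\mathcal R_t\}|-\eta_\pi$. Substitute these bounds into the identity
$$KH_1=H_K+\sum_{j=2}^K\frac K{j(j-1)}\big(jH_{j-1}-(j-1)H_j\big).$$
The weights sum to $K$, so $KH_1\ge N\sum_tw(\mathcal R_t)-K\eta_\pi$. Averaging over $\pi$ gives
$$\bar w\le\tau+K^2\varepsilon+K(2^K+K^2)/N.\qquad∎$$

A splittable group may be able to decode a record by pooling its storage. The next lemma shows that short summaries, computed separately by its members, do not reveal the requested values on that record.

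**Lemma 3.** *Fix an integer $L$. For large $N$ and every placement, a random demand has the following property with probability at least $1-\varepsilon$. For all functions $U_i=U_i(Z_i)$ with at most $L$ values, all $S\subseteq[K]$, and all disjoint $\mathcal J,\mathcal J'\subseteq[B]$,*
$$H(\mathbf Y_{\mathcal J}\mid\mathbf Y_{\mathcal J'},U_S,\Pi)\ge|\mathcal J|\,\mathbb E|\mathcal T(S)|-\varepsilon.\tag{5}$$
*The functions $U_i$ may depend on the demand.*

*Proof of Lemma 3.* Fix a value $\pi$ of $\Pi$, a set $S$, and $\xi\in\mathbb F_q^{B\times n}$ with $\xi_{b,t}\ne0$ for some $b$ and some $t\in\mathcal T(S)$. Let $\sigma(x)=\chi(\langle\xi,\mathbf Y(x)\rangle)$, and define
$$\Delta_{\pi,S,\xi}=\max_{u_i:\ \{0,1\}\text{-valued}}\Big|\mathbb E\Big[\mathbf 1\{\Pi=\pi\}\,\sigma(\mathbf X^n)\prod_{i\in S}u_i(Z_i)\Big]\Big|.$$
With $k=\lceil2n/\varepsilon\rceil$, we claim that the average over random demands satisfies
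$$\mathbb E_f\,\Delta_{\pi,S,\xi}\le n^2q^{-N}+2^{n+1}\sqrt{2k}\,q^{-\varepsilon N/4}.\tag{6}$$

*a) Reduction to a matrix norm.* Discard the databases with two equal records, at a cost of at most $n^2q^{-N}$. For $\mathcal B\subseteq\mathbb F_q^N$, let $E_{\mathcal B}$ contain the remaining databases with $\Pi=\pi$ whose only record in $\mathcal B$ is $x_t$. If $\mathcal B$ is uniformly random, each remaining database with $\Pi=\pi$ belongs to $E_{\mathcal B}$ with probability $2^{-n}$. At a cost of a factor $2^n$, we may therefore replace $\{\Pi=\pi\}$ by a fixed event $E=E_{\mathcal B}$.

Write $S=A\cup A'$ with $A,A'\notin\mathcal R_t$. On values of positive probability, define
$$\mathsf Q(\alpha,\beta)=\frac{\mathbb E\big[\mathbf 1_E\,\sigma(\mathbf X^n)\,\mathbf 1\{Z_A=\alpha,\ Z_{A'}=\beta\}\big]}{\sqrt{\mathbb P(Z_A=\alpha)\,\mathbb P(Z_{A'}=\beta)}}.$$
The product $\prod_iu_i(Z_i)$ is a function of $Z_A$ times a function of $Z_{A'}$, both bounded by one. The required maximum is thus at most $\|\mathsf Q\|$.

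*b) Trace estimate.* Given $\alpha$, draw $x^1$ from the law of the database given $Z_A=\alpha$. Draw $x^2$ given $Z_{A'}=Z_{A'}(x^1)$, then $x^3$ given $Z_A=Z_A(x^2)$, and continue alternately. Expanding the trace gives
$$\operatorname{tr}(\mathsf Q\mathsf Q^*)^k=\sum_\alpha\mathbb E\Big[\mathbf 1\{Z_A(x^{2k})=\alpha\}\prod_{l=1}^{2k}\mathbf 1_E(x^l)\,\sigma(x^l)^{(-1)^{l-1}}\Big].$$
There are at most $q^{nN}$ values of $\alpha$.

A walk involves at most $2kn=d$ points of $\mathbb F_q^N$. By interpolation, the values of the random polynomials at distinct points among these are independent and uniform. Suppose that the walk stays in $E$ and that some point $v$ occurs exactly once among $x_t^1,\dots,x_t^{2k}$. Records in other positions lie outside $\mathcal B$, so $f_b(v)$ has coefficient $\pm\xi_{b,t}\ne0$ in the product of characters. That product then has mean zero over the demand.

Consequently, in every contributing walk at least $k$ of the points $x_t^l$ repeat an earlier one. Neither $A$ nor $A'$ predicts record $t$ anywhere on $E$. Given the past, a step therefore lands in $E$ with a specified $t$-th record with probability at most $q^{-\varepsilon N}$. Choosing $k$ repeating steps gives
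$$\mathbb E_f\|\mathsf Q\|^{2k}\le q^{nN}\,2^{2k}\,(2k\,q^{-\varepsilon N})^k.$$
Since $n/(2k)\le\varepsilon/4$, Jensen's inequality proves (6).

*c) Entropy.* Let $\Delta$ be the sum of $\Delta_{\pi,S,\xi}$ over all admissible triples. Their number is bounded independently of $N$. By (6) and Markov's inequality, $\Delta=o(1)$ as $N\to\infty$ with probability at least $1-\varepsilon$, uniformly over placements.

Fix such a demand, functions $U_i$, and a set $S$. Modify the law of $(\Pi,U_S,\mathbf Y)$ by replacing the columns in $\mathcal T(S)$ with independent uniform columns. This sets to zero the Fourier coefficients with $\xi$ nonzero on $\mathcal T(S)$ and preserves the others. By Fourier inversion, each probability changes by at most $\Delta$. Under the modified law, (5) holds without the term $\varepsilon$. The alphabet has bounded size, so uniform continuity of entropy completes the proof. ∎

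In [1], a response profile fixes the message and lists a user's outputs as its side information varies. We exchange these two roles.

**Definition 2.** The *response profile* $U_i=U_i(Z_i)$ lists the child that user $i$ would announce at each of its nodes, and the estimate it would produce at each leaf.

For protocols of rate at most two, the number of possible profiles is bounded by some $L$ that depends only on $q,n,B$. Call a demand *good* if it satisfies Lemma 3 with this $L$.

**Proposition 2** (response-profile converse). *For a good demand, every protocol with $R\le2$ and $P_{\mathrm e}\le\varepsilon^2$ satisfies*
$$R\ge\sum_{j=1}^{K-1}\frac K{K-j}\,\frac{c_j}B\,\bar\omega_j-4K^2\varepsilon.\tag{7}$$
*If such a protocol exists, then $\bar\omega_K\le4\varepsilon$.*

*Proof of Proposition 2.* Let $V_S$ consist of $\Pi$, $U_S$, and all rows requested by members of $S$. Let $e_j$ be the average of $H(M\mid V_S)$ over $j$-sets.

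Fix $|S|=j-1$. The chain rule along the tree gives $H(M\mid V_S)=\sum_ih_i$, where $h_i$ is the contribution of the nodes of user $i$. We have $h_i=0$ for $i\in S$. Conditioning also on $U_k$ removes $h_k$ and does not increase the other terms. Hence
$$\sum_{k\notin S}H(M\mid V_S,U_k)\le(K-j)\,H(M\mid V_S).\tag{8}$$

Let $\mathcal J$ index the $c_j$ rows requested by $k$ and by nobody in $S$. The pair $(M,U_k)$ determines the estimate of user $k$. Fano's inequality gives
$$H(\mathbf Y_{\mathcal J}\mid M,U_k)\le2\varepsilon+\varepsilon^2nB\le3\varepsilon nB.$$
Together with (5), this yields
$$\begin{aligned}
H(M\mid V_S,U_k)-H(M\mid V_{S\cup k})&=I(M;\mathbf Y_{\mathcal J}\mid V_S,U_k)\\
&\ge c_j\,\mathbb E|\mathcal T(S\cup k)|-4\varepsilon nB.
\end{aligned}\tag{9}$$
Averaging (8) and (9) gives, for $1\le j\le K-1$,
$$\frac{e_{j-1}}{K-j+1}\ge\frac{e_j}{K-j}+\frac{nc_j\bar\omega_j-4\varepsilon nB}{K-j}.$$
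Summing and using $e_0\le nBR$ proves (7).

Finally, $U_{[K]}$ determines the transcript and all estimates, so $H(\mathbf Y\mid U_{[K]},\Pi)\le3\varepsilon nB$. By (5), this entropy is at least $nB\bar\omega_K-\varepsilon$. ∎

## V. Closing the Gap between the Achievable Rate and the Converse

It remains to compare the price $w$ with the fractions $\omega_j$. We do this by revealing the users in continuous time.

Give each user an independent Poisson clock. For a nonempty recovery family, define:

- $T$, the first time at which the set of users whose clocks have rung belongs to the family;
- $J$, the user whose clock rings at time $T$;
- $T^+\ge T$, the first time at which $J$, together with the users whose clocks have rung after $T$, forms a set in the family.

Before time $T^+$, the set of users whose clocks have rung is splittable. Indeed, one part consists of the rings before $T$, and the other of the rings from $T$ onwards.

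**Lemma 4.** *Suppose that all clocks have rate one, and let $F(x)=\mathbb P(T\le x)$. For $a\ge1$ and $\varphi^+=\mathbb Ee^{-aT^+}$,*
$$-\ln(1-\varphi^+)\le\int_0^\infty\frac{e^{-ax}}{x}F(x)\,dx,\tag{10}$$
$$(a+1)\,\varphi^+\le\int_0^\infty\frac{ae^{-ax}}{1-e^{-x}}F(x)\,dx.\tag{11}$$

*Proof of Lemma 4.* We first allow arbitrary positive rates $\nu_i$. All the passage times have exponential tails. Let $T_i\le T$ be the first passage time when user $i$ is included from the start.

We use the Mecke formula [20]: the expected sum of a nonnegative functional over the rings of clock $i$ equals $\nu_i$ times the integral, over $x$, of its expectation with a ring inserted at $x$. Such an insertion changes $T$ to $\min\{T,\max(x,T_i)\}$. Hence, for $g\ge0$,
$$\mathbb E\big[g(T)\mathbf 1\{J=i\}\big]=\nu_i\,\mathbb E\int_{T_i}^Tg(x)\,dx.\tag{12}$$
By the strong Markov property, given $T$ and $J=i$, the increment $T^+-T$ has the law of $T_i$.

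*a) A moment inequality.* Put
$$m=\mathbb ET,\qquad\delta_i=\mathbb E(T-T_i),\qquad\beta_i=\tfrac12\mathbb E(T^2-T_i^2).$$
By (12), $\mathbb P(J=i)=\nu_i\delta_i$ and $\mathbb E[T\mathbf 1\{J=i\}]=\nu_i\beta_i$. It follows that
$$\mathbb ET^+=2m-\sum_i\nu_i\delta_i^2,\qquad
\tfrac12\mathbb E(T^+)^2=\mathbb ET^2+m^2-2\sum_i\nu_i\beta_i\delta_i.$$

Let $C_i$ count the rings of clock $i$ in $[0,T]$, and set $G=\sum_i\delta_i(C_i-\nu_iT)$. Wald's identities give $\mathbb EG=0$ and $\mathbb EG^2=m\sum_i\nu_i\delta_i^2$. The Mecke formula gives
$$\mathbb E[TC_i]=\nu_i\,\mathbb E\int_0^T\max(x,T_i)\,dx=\nu_i(\mathbb ET^2-\beta_i).$$
Thus $\mathbb E[TG]=-\sum_i\nu_i\beta_i\delta_i$. Combining these identities,
$$\tfrac12\mathbb E(T^+)^2-\mathbb ET\cdot\mathbb ET^+=\operatorname{Var}(T+G)\ge0.\tag{13}$$

*b) Proof of (10).* Return to unit rates. Add one user with a clock of rate $z$, and declare every set containing this user to be in the family. If its first ring is at $E_z$, the two passage times become $\min(T,E_z)$ and $\min(T^+,E_z)$. Let
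$$\mu(z)=\mathbb E\min(T^+,E_z)=\int_0^\infty e^{-zx}\,\mathbb P(T^+>x)\,dx.$$
Then $-\mu'(z)=\frac12\mathbb E\min(T^+,E_z)^2$, so (13) gives
$$-\frac{\mu'(z)}{\mu(z)}\ge\mathbb E\min(T,E_z)=\frac1z-\int_0^\infty e^{-zx}F(x)\,dx.$$
Equivalently,
$$\frac d{dz}\ln\big(z\mu(z)\big)\le\int_0^\infty e^{-zx}F(x)\,dx.$$
Now $z\mu(z)=1-\mathbb Ee^{-zT^+}\to1$ as $z\to\infty$. Integrating over $z\ge a$ proves (10).

*c) Proof of (11).* Let $\psi=\mathbb Ee^{-aT}$ and $\psi_i=\mathbb Ee^{-aT_i}$. By (12), $\sum_i(\psi_i-\psi)/a=\psi$ and
$$\varphi^+=\sum_i\frac{\psi_i-\psi}a\,\psi_i=\psi^2+\frac1a\sum_i(\psi_i-\psi)^2.$$
Use the variable $p=1-e^{-x}$, the probability that a given clock has rung. Let $I_i(p)$ be the probability that including or excluding $i$ changes membership in the family. Then
$$\psi=\int_0^1a(1-p)^{a-1}F\,dp,\qquad\psi_i-\psi=\int_0^1a(1-p)^aI_i\,dp.$$
The membership indicator has covariance $p(1-p)I_i$ with the indicator that clock $i$ has rung. Bessel's inequality therefore gives $p(1-p)\sum_iI_i^2\le F-F^2$. Two applications of Cauchy–Schwarz yield
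$$(a+1)\psi^2\le\int_0^1\frac{a(1-p)^{a-1}}pF^2\,dp,$$
$$\frac{a+1}a\sum_i(\psi_i-\psi)^2\le\int_0^1a(1-p)^a\sum_iI_i^2\,dp\le\int_0^1\frac{a(1-p)^{a-1}}p(F-F^2)\,dp.$$
Their sum is (11). ∎

For a recovery family, define
$$\lambda(\mathcal R)=\sum_{j=0}^{K-1}\frac{\omega_j(\mathcal R)}{K-j}.$$
Suppose that $[K]$ is not splittable and that the clocks have rate one. Let $\Lambda$ be the first time at which the revealed set is not splittable. The time spent at size $j$ has mean $1/(K-j)$ and is independent of the order of arrival, so $\lambda=\mathbb E\Lambda$. Applying this to the family generated by $r\ge1$ singletons gives
$$\sum_{j=0}^{K-1}\frac{\omega_j^{(r)}}{K-j}=\frac1r.\tag{14}$$

**Lemma 5.** *If $[K]$ is not splittable, then for every integer $r\ge1$,*
$$w(\mathcal R)\ge2r+1-r(r+1)\lambda(\mathcal R).\tag{15}$$
*Moreover, $w\ge1/\lambda$, and equality implies that $\mathcal R$ contains exactly $1/\lambda$ singletons.*

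*Proof of Lemma 5.* Put $\kappa=1/\lambda$. The right side of (15) equals
$$\kappa+\frac{(\kappa-r)(r+1-\kappa)}\kappa.\tag{16}$$
The last term is positive only if $r<\kappa<r+1$, and it is at most $1/(4\kappa)$.

Let $S_p$ contain each user independently with probability $p$. We have $[K]\in\mathcal R$, so the beta integral turns (3) into
$$w=1+\int_0^1\frac{\mathbb P(S_p\text{ is robust})}{p^2}\,dp.\tag{17}$$
Call $i$ a *holder* if $\{i\}\in\mathcal R$, and let $a$ be the number of holders. A non-splittable set $A$ without holders is robust, as one sees from the splits $A=\{i\}\cup(A\setminus\{i\})$.

*Case $a=0$.* By (17), Jensen's inequality, and $1/(1-e^{-x})\ge1/x+1/2$,
$$w\ge\mathbb E\frac1{1-e^{-\Lambda}}\ge\kappa+\frac12.$$
This exceeds both $\kappa$ and (16).

*Case $a\ge1$.* Restrict the family to the non-holders. Let $T,T^+,F$ refer to this restriction, and let $\Lambda_0$ be the first time at which the revealed non-holders form a non-splittable set. A time that never occurs is infinite, and Lemma 4 holds trivially if $T=\infty$. We have $T\le T^+\le\Lambda_0$.

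Put $\varphi=\mathbb Ee^{-a\Lambda_0}\le\varphi^+$. A set containing a holder is never splittable, so $\Lambda$ is the minimum of $\Lambda_0$ and an independent exponential time of rate $a$. Hence
$$\kappa=\frac a{1-\varphi},\qquad\varphi=\frac{\kappa-a}\kappa.$$

The following three disjoint classes of sets are robust:

- sets with at least two holders;
- non-splittable sets with no holder;
- sets with exactly one holder whose non-holders form a set in $\mathcal R$.

Differentiating $(1-(1-p)^a)/p$ shows that the first class, together with the constant $1$, contributes exactly $a$ to (17). Substituting $p=1-e^{-x}$ for the other two gives $w\ge a+P_1+P_2$, where
$$P_1=\mathbb E\int_{\Lambda_0}^\infty\frac{e^{-ax}}{4\sinh^2(x/2)}\,dx,\qquad P_2=\int_0^\infty\frac{ae^{-ax}}{1-e^{-x}}F(x)\,dx.$$

Since $\sinh(ax/2)\ge a\sinh(x/2)$, the first integrand is at least $a^2/(e^{ax}-1)^2$. The integral of this function from $y$ to infinity is $a\,g(e^{-ay})$, where
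$$g(u)=\frac u{1-u}+\ln(1-u).$$
As $g'(u)=u/(1-u)^2$ is increasing, Jensen's inequality gives $P_1\ge a\,g(\varphi)$.

Next, $1/(1-e^{-x})\ge1/x+1/2$ and (10) give
$$P_2\ge-a\ln(1-\varphi^+)+\tfrac12\mathbb Ee^{-aT}\ge-a\ln(1-\varphi)+\frac\varphi2.$$
The logarithms cancel, leaving
$$w\ge\frac a{1-\varphi}+\frac\varphi2=\kappa+\frac{\kappa-a}{2\kappa}.\tag{18}$$
This proves $w\ge\kappa$ and the assertion about equality. For (15), there are three possibilities.

- If $r<a$, then $\kappa\ge r+1$ and the last term of (16) is nonpositive.
- If $r>a$, that term is positive only when $\kappa>a+1$, and then (18) suffices.
- If $r=a$, then (15) reads $w\ge a+(a+1)\varphi$. This follows from $w\ge a+P_2$ and (11). ∎

We can now replace any recovery family by a random number of uncoded copies.

**Theorem 2** (comparison with uncoded storage). *For every recovery family $\mathcal R$, there is a random integer $W\in\{0,\dots,K\}$ such that*
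$$\mathbb EW\le w(\mathcal R),\qquad\mathbb P(W=0)=\omega_K(\mathcal R),$$
*and, for all $c_1\ge\cdots\ge c_{K-1}\ge0$,*
$$\sum_{j=1}^{K-1}\frac{c_j}{K-j}\,\omega_j(\mathcal R)\ge\mathbb E\sum_{j=1}^{K-1}\frac{c_j}{K-j}\,\omega_j^{(W)}.\tag{19}$$

*Proof of Theorem 2.* Subsets of splittable sets are splittable. If $[K]$ is splittable, take $W=0$.

Otherwise, let $W=r$ with probability $\theta$ and $W=r+1$ with probability $1-\theta$, with $r,\theta$ chosen as follows. If $\lambda\ge1$, take $r=\theta=1$, so that $\mathbb EW=1\le w$. If $\lambda<1$, use $\lambda\ge1/K$ to choose $r\in[K-1]$ and $\theta\in[0,1]$ with
$$\lambda=\frac\theta r+\frac{1-\theta}{r+1}.$$
Then $\mathbb EW=2r+1-r(r+1)\lambda\le w$ by Lemma 5. In both cases $\lambda\ge\mathbb E[1/W]$.

Let $u_j$ be the number of splittable $j$-sets. With $m=K-r-1$, put
$$v_j=\binom Kj\mathbb E\,\omega_j^{(W)}=\binom mj+\theta\binom m{j-1}.$$
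We claim that $u_l>v_l$ implies $u_i\ge v_i$ for $1\le i<l$. The Kruskal–Katona theorem [21] states that, among families of $u_l$ sets of size $l$, the initial segment in colexicographic order covers the fewest $i$-sets.

If $u_l\ge\binom{m+1}l$, this nonempty segment covers every $i$-subset of $[m+1]$, and the claim follows. Otherwise $l\le m$. The segment then contains all $l$-subsets of $[m]$, and at least a $\theta$ fraction of the $l$-subsets of $[m+1]$ that contain $m+1$. It covers all $i$-subsets of $[m]$. By double counting, it also covers at least a $\theta$ fraction of the $i$-subsets of $[m+1]$ that contain $m+1$. This proves the claim.

Thus the numbers
$$\frac{\omega_j(\mathcal R)-\mathbb E\,\omega_j^{(W)}}{K-j},\qquad1\le j\le K-1,$$
are nonnegative up to some index and nonpositive after it. By (14), their sum is $\lambda-\mathbb E[1/W]\ge0$. All their partial sums are therefore nonnegative, and summation by parts gives (19). ∎

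*Proof of Theorem 1.* Take $N$ large and fix a good demand. Since $\rho\le1$, we may assume $R\le2$. Draw $\mathbf X^n$ and a uniform $t$, and then draw $W$ from Theorem 2 for the family $\mathcal R_t(\mathbf X^n)$. Put $W'=\max(W,1)$. Lemma 2 and Proposition 2 give
$$\mathbb EW'\le\bar w+\bar\omega_K\le\tau+(2K^2+4)\varepsilon.$$
By (7), (19), the inequality $\omega_j^{(W)}\ge\omega_j^{(W')}$, and Lemma 1,
$$R\ge\mathbb E\rho(W')-4K^2\varepsilon\ge\rho(\mathbb EW')-4K^2\varepsilon\ge\rho(\tau)-(6K^2+4)\varepsilon.$$
Finally, $6K^2+4\le7K^2$. ∎

**Corollary 1** (exact tradeoff). *Fix $K,q,n$, a symmetric pattern, and $\tau\in[1,K]$. Then $R_0^*(\tau)\ge\rho(\tau)$ for all sufficiently large $N$. For these $N$, equality holds if $\tau$ is rational and $n$ is a multiple of the integer $n_0$ in Proposition 1.*

*Proof of Corollary 1.* Choose $\varepsilon$ so small that the interval $[q^{nB(\rho(\tau)-7K^2\varepsilon)},\,q^{nB\rho(\tau)})$ contains no integer. Since $|\mathcal M|$ is an integer, Theorem 1 gives the lower bound. Proposition 1 gives equality. ∎

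**Corollary 2** (structure of optimal placements). *In Theorem 1, suppose that every $D_b$ is a singleton and that $\tau=r$ is an integer. Suppose also that a random demand, with probability greater than $\varepsilon$, admits a protocol with $P_{\mathrm e}\le\varepsilon^2$ and $R\le\rho(r)+\varepsilon$. Then, for all but an $O_K(\varepsilon)$ fraction of the pairs $(x,t)$, exactly $r$ users satisfy*
$$\mathbb P\big(\mathbf X_t=x_t\mid Z_i=Z_i(x)\big)>q^{-\varepsilon N}.$$

*Proof of Corollary 2.* Some good demand admits such a protocol. Here $c_j=B/K$, so (7) shows that the average of $\lambda$ is at most $1/r+5K^2\varepsilon$. By Lemma 2, the quantity $\Psi=w+r^2\lambda-2r$ has average at most $O_K(\varepsilon)$.

The families in which $[K]$ is splittable have total probability at most $4\varepsilon$, and they satisfy $\Psi\ge-2K$. For every other family,
$$\Psi=(w-\kappa)+\frac{(\kappa-r)^2}\kappa\ge0.$$
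By Lemma 5, equality requires exactly $r$ holders. There are finitely many families on $[K]$, so the positive values of $\Psi$ are bounded below in terms of $K$. Markov's inequality finishes the proof. ∎

Theorem 2 also applies when a sender knows the database, as in [1]. Let each user have its own function, so that $B=K$. After placement, an arbitrary set of $K'$ users becomes active, and the sender serves them with one message at rate $\frac1n\log_q|\mathcal M|$. Define
$$\rho_{K'}(r)=\sum_{j=1}^{K'}\omega_j^{(r)}=\frac{\binom K{r+1}-\binom{K-K'}{r+1}}{\binom Kr},\qquad0\le r\le K,$$
and interpolate linearly. For rational $\tau$ and suitably divisible $n$, the scheme of [7] achieves $\rho_{K'}(\tau)$. At integer storage $r$, it sends one coded packet for each $(r+1)$-set that meets the active set.

**Proposition 3.** *Fix $K,K',q,n,\varepsilon$. For large $N$ and every placement with storage at most $\tau\in[0,K]$, a random demand has the following property with probability at least $1-\varepsilon$. Some active set requires rate at least $\rho_{K'}(\tau)-4K^3\varepsilon$ to achieve $P_{\mathrm e}\le\varepsilon^2$.*

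*Proof of Proposition 3.* Fix a good demand. We may assume that every active set has a code of rate at most $K$. Take the decoder tables as response profiles. Summing (9) along an ordering of the active set, and averaging over ordered active sets, bounds the largest rate below by
$$\sum_{j\le K'}\bar\omega_j-4K^2\varepsilon.$$
Apply (19) with $c_j=(K-j)\mathbf 1\{j\le K'\}$. If $K'=K$, use $\mathbb P(W=0)=\bar\omega_K$ for the last term. The sum is then at least $\mathbb E\rho_{K'}(W)$. The function $\rho_{K'}$ is convex, nonincreasing, and $K$-Lipschitz, so Lemma 2 completes the proof. ∎

## VI. Examples

The first example shows that Theorem 1 needs non-linear demands.

**Example 1** (coded storage helps for linear demands). Let $K=4$, $n=2$, and $q\ge4$. Function $f_k$ is requested by all users except $k$. User $i$ stores $Z_i=\mathbf X_1+\alpha_i\mathbf X_2$, with distinct $\alpha_i\in\mathbb F_q$, so $\tau=2$.

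If the functions are linear, user $k$ broadcasts $f_k(Z_k)$. Every other user $i$ computes $f_k(Z_i)$ and solves for $f_k(\mathbf X_1)$ and $f_k(\mathbf X_2)$. The rate is $1/2$. In contrast, $\rho(2)=7/12$. By Corollary 1, for large $N$ every placement with this storage needs rate at least $7/12$ on some demand.

The second example shows what is gained by conditioning on response profiles.

**Example 2** (decodable but splittable). Let $K=5$ and $n=2$, with one function per user. Store
$$(Z_1,\dots,Z_5)=(\mathbf X_1,\ \mathbf X_1,\ \mathbf X_2,\ \mathbf X_2,\ \mathbf X_1+\mathbf X_2).$$
Then $\tau=5/2$ and $\rho(5/2)=13/60$. The minimal sets of $\mathcal R_1$ are $\{1\},\{2\},\{3,5\},\{4,5\}$, and $\mathcal R_2$ is obtained by symmetry. Formula (3) gives $w=5/2$, so the price equals the storage.

A genie that reveals the storage itself counts only the sets outside $\mathcal R_t$. The sum in (7) would then be
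$$\frac{3/5}4+\frac{1/10}3=\frac{11}{60},$$
which is below the desired bound. However, every subset of $\{3,4,5\}$ is splittable for $\mathcal R_1$. The actual sum in (7) is $3/10=\rho(2)$, the rate achieved with only two uncoded copies of each record.

## VII. Conclusion

For symmetric demand patterns and sufficiently long uniform records, we determined the storage–rate tradeoff of serverless NFCB with no restriction on placement or interaction. Uncoded storage with the scheme of [3] is optimal for worst-case demands, although coded storage can be strictly better for linear ones.

The threshold $N_0$ supplied by the proof is exponential in $nB$, because a response profile has an entry for every transcript. Whether the serverless tradeoff holds with a threshold independent of $n$ remains open. The results also do not determine the tradeoff for linear demands, for asymmetric patterns, or for prescribed unequal storage sizes.
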